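# The central limit theorem for stationary NSD sequences with application to the kernel bivariate distribution function estimator

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We prove that every strictly stationary negatively superadditive dependent (NSD) sequence with finite variance satisfies the central limit theorem and Donsker's invariance principle, with a limiting variance that may be random. No rate of decay of the covariances is assumed. For ergodic sequences the variance is the usual constant, and in general it can have any law on $[0,\operatorname{Var}X_1]$. The theorem becomes false if NSD is weakened to negative orthant dependence, even for bounded ergodic sequences. For bounded variables we obtain an exponential inequality whose variance term is the sample long-run variance, and we deduce the upper half of the law of the iterated logarithm for stationary NSD sequences with finite variance. The kernel bivariate distribution function estimator can be inconsistent under NSD. We show that it nevertheless gives asymptotically exact confidence regions for finitely many values of the marginal distribution function, provided that the density is bounded, the tuning parameters are suitably chosen and the limiting covariance is nonsingular.

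**KEYWORDS** Bivariate distribution function; central limit theorem; exponential inequality; kernel estimation; negative superadditive dependence

**MSC** Primary 60F05, 60F17; Secondary 60E15, 62G20

## 1. Introduction

The distribution functions $F_k(x,y)=P(X_1\le x,X_{k+1}\le y)$ of a stationary sequence are estimated largely because they determine the covariance in the central limit theorem (CLT) for the empirical distribution function. Their estimation was studied by Azevedo and Oliveira (2000) and Henriques and Oliveira (2003) under association, and by Jabbari and Azarnoosh (2006) under negative association (NA). Kheyri et al. (2020) moved to the larger class of NSD sequences. For this class one must first ask whether a CLT holds at all.

A function $\phi:R^n\to R$ is superadditive, or supermodular, if $\phi(\mathbf x\vee\mathbf y)+\phi(\mathbf x\wedge\mathbf y)\ge\phi(\mathbf x)+\phi(\mathbf y)$. Equivalently, its mixed differences in each pair of coordinates are nonnegative. Following Hu (2000), we call $\{X_n,n\ge1\}$ NSD if

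$$E\phi(X_1,\dots,X_n)\le E\phi(X_1^*,\dots,X_n^*)\tag{1.1}$$

for every $n$ and every superadditive $\phi$ for which both sides exist. Here the $X_i^*$ are independent and $X_i^*$ has the law of $X_i$.

NA implies NSD (Christofides and Vaggelatou 2004). In turn, NSD implies negative orthant dependence (NOD), which means that $P(X_i>x_i,\ i\in J)\le\prod_{i\in J}P(X_i>x_i)$ for all finite $J$, and likewise for the events $\{X_i\le x_i\}$.

For stationary NA sequences with finite variance, the CLT is due to Newman (1984). The invariance principle is in Su, Zhao, and Wang (1997) and Shao (2000), and the law of the iterated logarithm is in Shao and Su (1999). For positive dependence, the CLT of Newman (1980) was recently extended to ergodic demimartingales (arXiv:2612.19900). Under NSD, moment and maximal inequalities are well developed (Hu 2000; Wang et al. 2014), and limit distributions have been used for testing (Yu et al. 2017).

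Newman's argument, however, needs sums over disjoint blocks to be negatively dependent, and NSD does not have this property. Example 4.1 shows that moment conditions and covariance decay cannot by themselves give a normal limit under NSD.

Our main result, which to our knowledge is new, identifies the limit in all cases. Let the sequence be strictly stationary and NSD with $EX_1=0$ and $EX_1^2<\infty$, and let $\mathcal I$ be its invariant $\sigma$-field. Then

$$\frac{X_1+\dots+X_n}{\sqrt n}\Rightarrow\eta\,\xi,\qquad \eta^2=EX_1^2+2\sum_{k\ge1}E(X_1X_{k+1}\mid\mathcal I),\tag{1.2}$$

where $\xi$ is standard normal and independent of $\eta$. We prove this in functional and multivariate form.

The proof uses no blocks. We multiply the complex exponential of the sum by the exponential of its sample autocovariances. This cancels the leading mixed derivatives between nearby coordinates, and (1.1) then becomes an asymptotic equality. Three earlier ideas enter:

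- Domination of mixed derivatives goes back to Newman (1980, 1984).
- Compensation by a quadratic variation comes from martingale theory (McLeish 1974), where mixed normal limits also occur (Eagleson 1975).
- Kheyri et al. (2020) proposed applying (1.1) to exponentials of lagged pair statistics.

The theorem also explains the behavior of the kernel estimator

$$\hat F_k(x,y)=\frac1{n-k}\sum_{i=1}^{n-k}U\Big(\frac{x-X_i}{h_n},\frac{y-X_{i+k}}{h_n}\Big),\tag{1.3}$$

where $U$ is a bivariate distribution function and $h_n$ is a bandwidth. Under NSD its limit can be random, and this random limit is the quantity needed for studentization.

Section 2 proves the invariance principle. Section 3 gives the exponential inequality and the almost sure convergence rate. Section 4 shows that the variance can be random and that NOD is insufficient. Section 5 treats the kernel estimator.

## 2. The invariance principle

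We take $\{X_n\}$ to be the coordinate process on $R^{\mathbb N}$, and "increasing" means nondecreasing. The assumptions are as follows.

**A1** The sequence $\{X_n,n\ge1\}$ is strictly stationary and NSD, with marginal distribution function $F$.

**A2** The functions $g_1,\dots,g_p:R\to R$ are increasing, with $Eg_r(X_1)=0$ and $Eg_r(X_1)^2<\infty$.

**A3** $F$ has a bounded density, and $U$ has finite first absolute moments.

**A4** The integers $L_n$ and the bandwidths $h_n>0$ satisfy $L_n\to\infty$ and $L_n(n^{-1/2}+h_n)\to0$.

**Remark 1.** Assumptions A3 and A4 are used only in Section 5. The list in A2 may contain repetitions.

Put $g=(g_1,\dots,g_p)^\top$, $Y_i=g(X_i)$ and $S_n=Y_1+\dots+Y_n$, with coordinates $Y_{ir}$ and $S_{nr}$. A star marks the same quantities formed from $\{X_i^*\}$. For $k\ge0$ define the matrices

$$\gamma(k)=E(Y_1Y_{k+1}^\top\mid\mathcal I),\qquad\gamma(-k)=\gamma(k)^\top.$$

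Let

$$c(k)=E\gamma(k),\qquad\Sigma^L=\sum_{|k|\le L}\gamma(k),\qquad\Sigma=\sum_{k\in\mathbb Z}\gamma(k).$$

Convergence of the last series is shown in Lemma 2.3. For $b>0$, let $g_r^b$ be $(g_r\wedge b)\vee(-b)$ minus its mean, and put $\bar g_r^b=g_r-g_r^b$. Both $g^b$ and $\bar g^b$ satisfy A2, and $E|\bar g^b(X_1)|^2\to0$ as $b\to\infty$.

The first lemma is standard; compare Hu (2000) and Shao (2000).

**Lemma 2.1.** *Let A1 and A2 hold.*

*(i) $c_{rs}(k)\le0$ for $k\ne0$, and $\sum_k|c_{rs}(k)|<\infty$.*

*(ii) If $f$ is increasing and convex on $[0,\infty)$, then*

$$Ef\big(\max_{0\le m\le n}S_{mr}\big)\le Ef\big(\max_{0\le m\le n}S^*_{mr}\big)$$

*whenever both sides are finite, and the same holds for $-S_{mr}$. In particular, $E\max_{m\le n}S_{mr}^2\le8nEY_{1r}^2$.*

*Proof.* The function $g_r(x)g_s(x')$ is superadditive, which gives the sign in (i). Hence

$$0\le\frac1nE\Big(\sum_rS_{nr}\Big)^2=\sum_{r,s}c_{rs}(0)-2\sum_{k=1}^{n-1}\Big(1-\frac kn\Big)\sum_{r,s}|c_{rs}(k)|.$$

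Letting $n\to\infty$ proves summability.

For (ii), fix $i<j$. We can write $\max_{0\le m\le n}(y_1+\dots+y_m)=\max(a,y_i+a')$. Here $a\ge0$ depends on neither $y_i$ nor $y_j$, while $a'$ is free of $y_i$ and increasing in $y_j$. Since $t\mapsto f(\max(a,t))$ is convex, $f$ of the maximum is superadditive. Superadditivity is preserved when all coordinates undergo increasing maps, or all undergo decreasing maps, so (1.1) applies. The last assertion follows from Doob's inequality. □

Suppose now that $|g_r|\le1$ for all $r$. For a $C^2$ function $\Phi$ of $y_1,\dots,y_n\in R^p$, the *cross derivatives* are

$$\partial_{ir,js}\Phi=\frac{\partial^2\Phi}{\partial y_{ir}\,\partial y_{js}},\qquad i\ne j.$$

Call $\Phi$ *admissible* if they are all nonnegative on $[-1,1]^{np}$.

For admissible $\Phi$, a mixed difference of $\Phi(g(x_1),\dots,g(x_n))$ is an integral of cross derivatives multiplied by nonnegative increments of the $g_r$. This composition is therefore superadditive, and $E\Phi(Y)\le E\Phi(Y^*)$, where $Y=(Y_1,\dots,Y_n)$.

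More generally, if all cross derivatives are at least $-\varepsilon$ on the cube, where $\varepsilon\ge0$, then

$$E\Phi(Y)\le E\Phi(Y^*)+\tfrac12\varepsilon np^2.\tag{2.1}$$

Indeed, $\Phi+\frac\varepsilon2(\sum_{i,r}y_{ir})^2$ is admissible. The added square is nonnegative, and its mean at $Y^*$ is at most $np^2$.

The next lemma shows that the comparison survives conditioning on $\mathcal I$.

**Lemma 2.2.** *Let A1 and A2 hold with $|g_r|\le1$. If $\varphi(y_1,\dots,y_d)$ is admissible, then*

$$E(\varphi(Y_1,\dots,Y_d)\mid\mathcal I)\le E\varphi(Y_1^*,\dots,Y_d^*)\quad a.s.$$

*Consequently, for $A\in\mathcal I$ with $P(A)>0$, inequality (2.1) holds with $E_A=E(\cdot\mid A)$ on its left side.*

*Proof.* Put $a=E\varphi(Y_1^*,\dots,Y_d^*)$, $f(t)=(t-a)_+^3$ and

$$T_n(y)=\frac1n\sum_{l=1}^n\varphi(y_l,\dots,y_{l+d-1}).$$

The function $T_n$ is admissible. On the cube it is bounded uniformly in $n$, and its first derivatives are $O(1/n)$. Since $f'\ge0$, the cross derivatives of $f(T_n)$ are at least $-C/n^2$. By (2.1),

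$$Ef(T_n(Y))\le Ef(T_n(Y^*))+O(1/n).$$

The ergodic theorem and bounded convergence give $Ef(E(\varphi(Y_1,\dots,Y_d)\mid\mathcal I))\le f(a)=0$. This proves the first assertion. The derivation of (2.1) can now be repeated under $E_A$. □

**Lemma 2.3.** *Let A1 and A2 hold. Then $X_1$ is independent of $\mathcal I$, and $\gamma_{rs}(k)\le0$ a.s. for $k\ne0$. The series $\Sigma$ converges absolutely, a.s. and in $L^1$. Its sum is nonnegative definite, and*

$$|\Sigma_{rs}|\le\|Y_{1r}\|_2\|Y_{1s}\|_2\quad a.s.\tag{2.2}$$

*Proof.* Apply Lemma 2.2 to the single function $F(x)-I(\cdot\le x)$, with $d=1$ and $\varphi(y)=\pm y$. This gives $P(X_1\le x\mid\mathcal I)=F(x)$. Thus $X_1$ is independent of $\mathcal I$, and $\gamma(0)=c(0)$.

Taking $\varphi=y_{1r}y_{k+1,s}$ gives $\gamma_{rs}(k)\le0$ for bounded $g$, after rescaling. The general case follows from $g^b\to g$ in $L^2$. Hence $E|\gamma_{rs}(k)|=|c_{rs}(k)|$, which is summable. Finally,

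$$\frac1nE(S_nS_n^\top\mid\mathcal I)=\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)\gamma(k)\to\Sigma\quad a.s.$$

So $\Sigma$ is nonnegative definite. Since $\Sigma_{rr}\le\gamma_{rr}(0)=EY_{1r}^2$, (2.2) follows. □

We now come to the main step. Write $\iota=\sqrt{-1}$.

**Proposition 2.1.** *Let A1 and A2 hold with $|g_r|\le1$. Fix $\theta\in R^p$ and $t_1,\dots,t_p\in[0,1]$, and put*

$$n_r=\lfloor nt_r\rfloor,\qquad v=\sum_{r,s}\theta_r\theta_s(t_r\wedge t_s)\Sigma_{rs}.$$

*For every $A\in\mathcal I$ with $P(A)>0$,*

$$E_A\exp\Big(\frac\iota{\sqrt n}\sum_r\theta_rS_{n_r,r}+\frac v2\Big)\to1.$$

*Proof.* Fix $L\ge1$ and define

$$u_r(y)=\frac1{\sqrt n}\sum_{i\le n_r}y_{ir},\qquad q_{rs}(y)=\frac1n\sum_{\substack{i\le n_r,\ j\le n_s\\|i-j|\le L}}y_{ir}y_{js}.$$

Choose $\tau\in C^2(R)$ with $\tau(q)=q$ on $[-1,1]$, $|\tau|\le2$, $0\le\tau'\le1$ and $\tau''$ bounded. Put $K=\exp(\sum_{r,s}|\theta_r\theta_s|)$ and

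$$\Phi=\exp\Big(\iota\sum_r\theta_ru_r+\frac12\sum_{r,s}\theta_r\theta_s\tau(q_{rs})\Big),\qquad
\Psi=\frac K2\sum_{r,s}|\theta_r\theta_s|\big(u_ru_s-\tau(q_{rs})\big).$$

Then $|\Phi|\le K$, and $K$ does not depend on $L$.

We compute the cross derivatives. They vanish unless $i\le n_r$ and $j\le n_s$. In that case, for $i\ne j$,

$$\partial_{ir,js}(u_au_b)=\frac{\delta_{ar}\delta_{bs}+\delta_{as}\delta_{br}}n,\qquad
\partial_{ir,js}\,q_{ab}=I(|i-j|\le L)\,\partial_{ir,js}(u_au_b).$$

Also $q_{ab}=q_{ba}$, and the first derivatives of $q_{ab}$ are bounded by $(4L+2)/n$ on the cube. With $\Delta=1-I(|i-j|\le L)\tau'(q_{rs})\ge0$, we obtain

$$\partial_{ir,js}\Phi=-\frac{\theta_r\theta_s\Phi\Delta}n+O(n^{-3/2}),\qquad
\partial_{ir,js}\Psi=\frac{K|\theta_r\theta_s|\Delta}n+O(n^{-2}).$$

The error terms are uniform in $i$, $j$ and $y$ in the cube. Their constants may depend on $L$, $\theta$ and $p$.

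Hence, for every complex $\omega$ with $|\omega|=1$, the cross derivatives of $\operatorname{Re}(\omega\Phi)+\Psi$ are at least $-Cn^{-3/2}$, where $C$ does not depend on $n$ or $\omega$. Apply Lemma 2.2 and maximize over $\omega$:

$$|E_A\Phi(Y)-E\Phi(Y^*)|\le E\Psi(Y^*)-E_A\Psi(Y)+O(n^{-1/2}).\tag{2.3}$$

Let $n\to\infty$. By the ergodic theorem, almost surely,

$$q_{rs}(Y)\to(t_r\wedge t_s)\Sigma^L_{rs},\qquad q_{rs}(Y^*)\to(t_r\wedge t_s)c_{rs}(0).$$

Both limits lie where $\tau$ is the identity, because Lemma 2.3 gives

$$-1\le\Sigma_{rs}\le\Sigma_{rs}^L\le c_{rs}(0)\le1.$$

The CLT for independent vectors now gives $E\Phi(Y^*)\to1$. Since $Eu_r(Y^*)u_s(Y^*)\to(t_r\wedge t_s)c_{rs}(0)$, we also have $E\Psi(Y^*)\to0$. The numbers $E_A\gamma_{rs}(k)$ are absolutely summable, so

$$E_Au_r(Y)u_s(Y)\to(t_r\wedge t_s)E_A\Sigma_{rs}.$$

Define $v_L$ like $v$, with $\Sigma^L$ in place of $\Sigma$. From (2.3) and bounded convergence,

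$$\limsup_n\Big|E_A\exp\Big(\iota\sum_r\theta_ru_r(Y)+\frac{v_L}2\Big)-1\Big|\le\frac K2\sum_{r,s}|\theta_r\theta_s|\,E_A(\Sigma^L_{rs}-\Sigma_{rs}).$$

As $L\to\infty$, both the right side and $E_A|e^{v_L/2}-e^{v/2}|$ tend to zero. □

Let $W_n$ be the polygonal process on $[0,1]$ with $W_n(m/n)=S_m/\sqrt n$.

**Theorem 2.1.** *If A1 and A2 hold, then*

$$(W_n,\Sigma)\Rightarrow(\Sigma^{1/2}B,\Sigma)\quad\text{in }C([0,1],R^p)\times R^{p\times p},$$

*where $B$ is a standard $p$-dimensional Brownian motion independent of $\Sigma$.*

*Proof.* First let $g$ be bounded, and rescale so that $|g_r|\le1$. Every bounded $\mathcal I$-measurable $\zeta$ is a uniform limit of simple functions. Proposition 2.1 therefore gives

$$E\big[\zeta e^{\iota\sum_r\theta_ru_r(Y)+v/2}\big]\to E\zeta.$$

Since $v$ is bounded and $\mathcal I$-measurable, we may replace $\zeta$ by $\zeta e^{-v/2}$:

$$E\big[\zeta e^{\iota\sum_r\theta_ru_r(Y)}\big]\to E\big[\zeta e^{-v/2}\big].$$

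Take $\zeta=\exp(\iota\operatorname{tr}(M\Sigma))$ for real matrices $M$, and list each $g_r$ once for each time point. This proves convergence of the finite-dimensional distributions, jointly with $\Sigma$.

A convex function of a sum is superadditive, so $ES_{mr}^4\le E(S_{mr}^*)^4\le3m^2$. By stationarity, $E|W_n(t)-W_n(s)|^4\le C|t-s|^2$. Kolmogorov's criterion gives tightness, which settles the bounded case.

For general $g$, let $W_n^{(b)}$ and $\Sigma^{(b)}$ correspond to $g^b$. By Lemma 2.1(ii),

$$\sup_nE\sup_t|W_n(t)-W_n^{(b)}(t)|^2\le8E|\bar g^b(X_1)|^2\to0\qquad(b\to\infty).$$

The entry $\Sigma_{rs}$ is bilinear in $(g_r,g_s)$. Applying (2.2) to the $2p$ functions $g_r^b,\bar g_r^b$ thus shows that $\Sigma^{(b)}\to\Sigma$ in $L^\infty$. The usual approximation theorem for weak convergence (Billingsley 1999, Theorem 3.2) finishes the proof. □

**Corollary 2.1.** *Let A1 hold, with $EX_1=0$ and $EX_1^2<\infty$. Then (1.2) holds, and $0\le\eta^2\le EX_1^2$. The limit is normal, possibly degenerate, if and only if $\eta^2$ is a.s. constant. In particular, if the sequence is ergodic, its partial sum process converges to $\sigma B$, where*

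$$\sigma^2=EX_1^2+2\sum_{k\ge1}\operatorname{Cov}(X_1,X_{k+1}).$$

*Proof.* Take $p=1$ and $g(x)=x$. If $\eta\xi$ is normal, its fourth moment gives $E\eta^4=(E\eta^2)^2$, so $\eta^2$ is constant. The converse is clear. □

## 3. An exponential inequality and a convergence rate

Exponential inequalities obtained by comparing a sum with an independent sum involve $\sum_i\operatorname{Var}Y_i$, so they do not register the reduction in variance caused by negative dependence. The next inequality does. Its form is that of the self-normalized martingale inequalities surveyed by de la Peña, Klass, and Lai (2007). It needs no stationarity.

In this section the $Y_i$ are real, and

$$V_{n,L}=\sum_{i,j\le n,\ |i-j|\le L}Y_iY_j.$$

**Theorem 3.1.** *Let $Y_1,\dots,Y_n$ be NSD, or merely NOD, with $EY_i=0$ and $|Y_i|\le1$. For every integer $L\ge0$ and $0<\lambda\le1/(4L+4)$,*

$$E\exp\Big(\lambda S_n-\frac{\lambda^2}2V_{n,L}\Big)\le\exp\big(7n(L+1)^2\lambda^3\big).\tag{3.1}$$

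*Consequently, if $0<x\le v/(4L+4)$, then*

$$P(|S_n|\ge x,\ V_{n,L}\le v)\le2\exp\Big(-\frac{x^2}{2v}+\frac{7n(L+1)^2x^3}{v^3}\Big).\tag{3.2}$$

*Proof.* Call a set of integers separated if any two of its elements differ by more than $L$. Define

$$Z_j(z)=\sum_{J\subset\{1,\dots,j\}\text{ separated}}\ \prod_{i\in J}z_i,$$

with $Z_j=1$ and $z_j=0$ for $j\le0$. Then $Z_j=Z_{j-1}+z_jZ_{j-L-1}$. This is the independence polynomial of a graph, whose positivity near the origin is classical (see Scott and Sokal 2005). We prove the estimates that we need.

Let $z\in[-\lambda,\lambda]^n$. We claim that $Z_j>0$ and that $w_j=\log(Z_j/Z_{j-1})$ satisfies $|w_j|\le2\lambda$. Assume this for indices below $j$, and put

$$s_j=w_{j-1}+\dots+w_{j-L},\qquad r_j=z_je^{-s_j}.$$

Then $Z_j/Z_{j-1}=1+r_j$ and $|s_j|\le2L\lambda\le\frac12-2\lambda$. Hence $|r_j|\le e^{1/2}\lambda/(1+2\lambda)<\frac12$. It follows that $(1+2\lambda)^{-1}\le1+r_j\le1+2\lambda$, which proves the claim.

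For $|a|\le\frac12$ we have

$$|e^{-a}-1|\le\tfrac32|a|,\qquad|e^{-a}-1+a|\le a^2,$$

$$|\log(1+a)-a|\le a^2,\qquad|\log(1+a)-a+\tfrac12a^2|\le\tfrac23|a|^3.$$

Thus $|r_j-z_j|\le3L\lambda^2$ and $|w_j-z_j|\le3(L+1)\lambda^2$. With $t_j=z_{j-1}+\dots+z_{j-L}$, these give

$$|r_j-z_j+z_jt_j|\le\lambda\big(s_j^2+|s_j-t_j|\big)\le7L(L+1)\lambda^3,$$

$$\tfrac12|r_j^2-z_j^2|\le4L\lambda^3,\qquad|w_j-r_j+\tfrac12r_j^2|\le3\lambda^3.$$

Adding the three bounds gives $|w_j-z_j+\frac12z_j^2+z_jt_j|\le7(L+1)^2\lambda^3$. Summing over $j$ with $z=\lambda Y$, we get

$$\lambda S_n-\frac{\lambda^2}2V_{n,L}\le\log Z_n(\lambda Y)+7n(L+1)^2\lambda^3.\tag{3.3}$$

It remains to show that $EZ_n(\lambda Y)\le1$. The mixed derivative of $Z_n$ in the variables $z_i$, $i\in J$, vanishes unless $J$ is separated. In that case it equals $Z_n$ with all coordinates within distance $L$ of $J$ set to zero, and so is positive on $[-\lambda,\lambda]^n$. Expanding the multi-affine polynomial $Z_n$ at $(-\lambda,\dots,-\lambda)$ therefore gives

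$$Z_n(\lambda y)=\sum_J\beta_J\prod_{i\in J}(1+y_i),\qquad\beta_J\ge0.$$

Integrating the upper orthant inequality shows that $E\prod_{i\in J}(1+Y_i)\le1$. Hence $EZ_n(\lambda Y)\le\sum_J\beta_J=Z_n(0)=1$, and (3.1) follows from (3.3).

For (3.2), apply Markov's inequality with $\lambda=x/v$ to $Y$ and to $-Y$. □

**Theorem 3.2.** *Let A1 and A2 hold with $p=1$, and put $a_n=\sqrt{2n\log\log n}$. Then*

$$\limsup_n|S_n|/a_n\le\Sigma^{1/2}\quad a.s.$$

*Proof.* Suppose that $\lambda>0$ and $\lambda\sup|g|\le1$. Then $Ee^{\lambda Y_1}\le\exp(\lambda^2EY_1^2)$. Lemma 2.1(ii) and Doob's $L^2$ inequality for $e^{\pm\lambda S_m^*/2}$ give

$$P\big(\max_{m\le n}|S_m|\ge x\big)\le8\exp(-\lambda x+n\lambda^2EY_1^2).\tag{3.4}$$

We first prove, for every $g$ satisfying A2, the rough bound

$$\limsup_n|S_n|/a_n\le5\|Y_1\|_2\quad a.s.\tag{3.5}$$

We may assume $\|Y_1\|_2=1$. Let $n=2^j$ and $b=b_n=\sqrt{n/\log\log n}$. Applied to $g^b$ with $\lambda=1/(2b)$ and $x=2a_n$, (3.4) gives the bound $8(\log n)^{-(\sqrt2-1/4)}$, which is summable in $j$. For the remainder,

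$$P\Big(\sum_{i\le n}|\bar g^b(X_i)|>a_n\Big)\le\sqrt2\,b_nE(|Y_1|-b_n)_+.$$

This is also summable in $j$, because $\sum_jb_{2^j}I(b_{2^j}<t)\le Ct$. By the Borel–Cantelli lemma, $\max_{m\le2^j}|S_m|\le3a_{2^j}$ eventually, and (3.5) follows.

Next let $|g|\le1$. Fix $L$ and rationals $v>0$ and $\rho>1$, and put $n_j=\lfloor\rho^j\rfloor$. By (3.2),

$$P(|S_n|\ge\rho\sqrt v\,a_n,\ V_{n,L}\le nv)=O\big((\log n)^{-\rho^2}\big),$$

which is summable along $n_j$. For $d=n_{j+1}-n_j$ and large $j$, stationarity and (3.4) with $\lambda=a_d/d$ give

$$P\big(\max_{m\le d}|S_{n_j+m}-S_{n_j}|\ge2a_d\big)\le8(\log d)^{-2},$$

which is summable too. Since $V_{n,L}/n\to\Sigma^L$ a.s., we conclude that

$$\limsup_n|S_n|/a_n\le\rho\sqrt v+2\sqrt{\rho-1}\quad\text{a.s. on }\{\Sigma^L<v\}.$$

As $\rho$, $v$ and $L$ are arbitrary, the theorem holds for bounded $g$.

In general, apply this to $g^b$ and apply (3.5) to $\bar g^b$. The upper limit is at most $(\Sigma^{(b)})^{1/2}+5\|\bar g^b(X_1)\|_2$, which tends to $\Sigma^{1/2}$ as $b\to\infty$. □

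## 4. Two examples

The first example shows that every law allowed by Corollary 2.1 occurs.

**Example 4.1.** Let $\xi_1,\xi_2,\dots$ be independent standard normal variables, let $\Theta\in[0,1]$ be independent of them, and put

$$X_i=\frac{\xi_i-\Theta\xi_{i+1}}{\sqrt{1+\Theta^2}}.$$

Given $\Theta$, this sequence is Gaussian with nonpositive correlations, and hence NSD (Hu 2000). Its conditional marginals do not depend on $\Theta$. Averaging (1.1) therefore shows that A1 holds.

The covariances vanish beyond lag one. The limits of the sample autocovariances give

$$\eta^2=\frac{(1-\Theta)^2}{1+\Theta^2},$$

which can have any law on $[0,1]$.

When $\Theta$ is not constant, the limit in (1.2) is not normal. Moreover, $X_1+X_2$ and $X_4+X_5$ are then uncorrelated but dependent, so they are not negatively quadrant dependent. This is why the blocking argument fails.

The second example shows that NSD cannot be replaced by NOD in Theorem 2.1. Its hierarchical construction and moment argument follow the pattern of Bradley and Pruss (2009). The additional work is to preserve the orthant inequalities.

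**Theorem 4.1.** *There is a strictly stationary, ergodic NOD sequence of pairwise independent symmetric signs whose partial sums $S_n$ have the following property: along a subsequence, $S_n/\sqrt n$ converges to a law with variance one and fourth moment less than three. This law is neither normal nor a variance mixture of centered normal laws.*

*Proof.* Write $O_J=\{x:x_i=1\text{ for all }i\in J\}$. We construct laws $\mu_m$ on $\{-1,1\}^{N_m}$ with three properties:

(a) $\mu_m$ has full support and is invariant under $x\mapsto-x$, and any three or fewer coordinates are independent;

(b) $\mu_m(O_J)\le2^{-|J|}$ for every $J$;

(c) $E_{\mu_m}(\sum_ix_i\mid O_J)>0$ for every nonempty $J$.

*Construction.* Let $N_0=1$ and let $\mu_0$ be uniform. Given $\mu_m$, put $N=N_m$, and let $\delta\in(0,N]$ be the least conditional mean in (c). For an integer $M$, put

$$D=MN,\qquad\nu=\mu_m^{\otimes M},\qquad T=D^{-1/2}\sum_{i\le D}x_i,\qquad H=\tanh T.$$

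Choose $M$ so large that

$$\sqrt D\ge6N^2/\delta,\qquad E_\nu(TH)\ge\kappa:=\tfrac12E(\xi\tanh\xi)>0.\tag{4.1}$$

The second condition can be met by the classical CLT. Let $N_{m+1}=4D$, and let $\mu_{m+1}$ have density

$$1-\tfrac15H(x^1)H(x^2)H(x^3)H(x^4)$$

with respect to $\nu^{\otimes4}$, where $x^1,\dots,x^4$ are the four quarters of $x$. Since $H$ is odd, this density is even, and any three quarters are independent with law $\nu$. This proves (a).

*Conditional estimates.* For $J\subset\{1,\dots,D\}$ put $m_J=E_\nu(T\mid O_J)$. We claim that

$$\operatorname{Var}_\nu(T\mid O_J)\le1+m_J,\qquad0\le E_\nu(H\mid O_J)\le2m_J.\tag{4.2}$$

Given $O_J$, the $M$ blocks remain independent. If $k$ of them meet $J$, then $m_J\ge k\delta/\sqrt D$, and the conditional variance of $T$ is at most $1+kN^2/D$. The first inequality follows from (4.1).

For the second, $|\tanh''|\le2\tanh'$ implies

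$$|\tanh(y+a)-\tanh y-a\tanh'y|\le3a^2\tanh'y,\qquad|a|\le\tfrac12.$$

Impose the conditioning one block at a time. At each step, a block sum with mean zero is replaced by one with some mean $\beta\ge\delta$. Both sums are bounded by $N\le\sqrt D/6$. Given the contribution $y$ of the other blocks to $T$, the mean of $H$ changes by

$$\tanh'(y)\Big(\frac\beta{\sqrt D}+\vartheta\frac{6N^2}D\Big),\qquad|\vartheta|\le1.$$

By (4.1), this lies in $[0,2\beta/\sqrt D]$. Summing these changes, starting from $E_\nu H=0$, proves (4.2).

*Properties (b) and (c).* Split $J\subset\{1,\dots,4D\}$ into its parts $J_1,\dots,J_4$ in the four quarters. Put $m_l=m_{J_l}$ and $e_l=E_\nu(H\mid O_{J_l})\in[0,\min(1,2m_l)]$. Then

$$\mu_{m+1}(O_J)=\big(1-\tfrac15e_1e_2e_3e_4\big)\prod_l\nu(O_{J_l})\le2^{-|J|},$$

which is (b). The conditional mean of $D^{-1/2}\sum_ix_i$ given $O_J$ equals

$$\sum_lm_l-\frac1{5-e_1e_2e_3e_4}\sum_l\operatorname{Cov}_\nu(T,H\mid O_{J_l})\prod_{l'\ne l}e_{l'}.$$

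By (4.2), the $l$th covariance is at most $1+m_l$. The $l$th term of the second sum is therefore at most $m_l+2m_{l+1}$, with indices taken cyclically. The conditional mean is thus at least $\frac14\sum_lm_l$, which is positive for nonempty $J$. This proves (c).

*A stationary ergodic version.* Concatenate independent $\mu_j$-blocks and shift by an independent uniform element of $\{0,\dots,N_j-1\}$. The resulting law $P_j$ is stationary. Given the shift, the sequence is symmetric and triplewise independent, and it satisfies the inequalities in (b). Any weak limit point $P$ of the $P_j$ inherits these properties. Symmetry and (b) give both orthant inequalities, so $P$ is NOD.

For $j\ge m$, given the shift, a sequence with law $P_j$ consists of pairwise independent $\mu_m$-blocks. This follows by induction, since any two quarters are independent.

Let $f$ depend on $d$ consecutive coordinates, with $|f|\le1$, and let $A_nf$ be its ergodic average of length $n$. All but at most $dn/N_m+2N_m$ of the terms have their coordinates inside a complete $\mu_m$-block in $\{1,\dots,n\}$. Grouping those terms by blocks gives a constant $\beta_m$ such that

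$$\|A_nf-\beta_m\|_2\le d/N_m+4N_m/n+\sqrt{N_m/n}.$$

This holds under every $P_j$ with $j\ge m$, and so under $P$. Letting $n\to\infty$ and then $m\to\infty$ shows that $E(f\mid\mathcal I)$ is constant. Hence $P$ is ergodic.

*Failure of the CLT.* Work under $P_j$ with $j>m$, given the shift. For $|J|=4$, triplewise independence gives $16P_j(O_J)=1+E\prod_{i\in J}X_i$, so $E\prod_{i\in J}X_i\le0$. Moreover,

$$ES_n^4=3n^2-2n+24\sum_{J\subset\{1,\dots,n\},\,|J|=4}E\prod_{i\in J}X_i.$$

For $n=2N_{m+1}=8D$, the set $\{1,\dots,n\}$ contains a whole $\mu_{m+1}$-block. The sets $J$ with one point in each of its quarters contribute $-\frac15D^2(E_\nu TH)^4$ to the last sum. Therefore

$$ES_n^4/n^2\le3-\tfrac3{40}\kappa^4.$$

This bound passes to $P$, under which $ES_n^2=n$.

NOD gives $Ee^{\lambda S_n}\le e^{n\lambda^2/2}$ for all real $\lambda$, so all powers of $S_n/\sqrt n$ are uniformly integrable. Any limit point along $n=2N_{m+1}$ thus has variance one and fourth moment below three. A variance mixture of centered normal laws with variance one has fourth moment at least three. □

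## 5. Application to the kernel estimator

Let $\mathbb F_n$ be the empirical distribution function of $X_1,\dots,X_n$, and put $G_k(x,y)=P(X_1\le x,X_{k+1}\le y\mid\mathcal I)$. Define

$$\Gamma(x,y)=F(x\wedge y)-F(x)F(y)+\sum_{k\ge1}\big[G_k(x,y)+G_k(y,x)-2F(x)F(y)\big].$$

Its plug-in estimator, based on (1.3), is

$$\hat\Gamma_n(x,y)=\mathbb F_n(x\wedge y)-\mathbb F_n(x)\mathbb F_n(y)+\sum_{k=1}^{L_n}\big[\hat F_k(x,y)+\hat F_k(y,x)-2\mathbb F_n(x)\mathbb F_n(y)\big].$$

Fix $x_1,\dots,x_p$, and write $\Gamma$ and $\hat\Gamma_n$ for the corresponding $p\times p$ matrices. Let $\alpha_n$ be the vector with coordinates $\sqrt n(\mathbb F_n(x_r)-F(x_r))$.

Take $g_r(x)=F(x_r)-I(x\le x_r)$. Then A2 holds with $|g_r|\le1$, and $\alpha_n=-W_n(1)$. By Lemma 2.3, $\Gamma=\Sigma$. Put

$$\hat\gamma_{rs}(k)=\frac1{n-k}\sum_{i=1}^{n-k}Y_{ir}Y_{i+k,s}.$$

**Lemma 5.1.** *If A1 holds and $1\le k\le n/2$, then*

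$$E|\hat\gamma_{rs}(k)|\le|c_{rs}(k)|+(8p^2+2)n^{-1/2}.$$

*Proof.* The function $Q(y)=(n-k)^{-1}\sum_iy_{ir}y_{i+k,s}$ is admissible, and its first derivatives are bounded by $4/n$ on the cube. The function $f(t)=t+\sqrt{t^2+1/n}$ is increasing, with $0\le f''\le\sqrt n$. So the cross derivatives of $f(Q)$ are at least $-16n^{-3/2}$.

The summands of $Q(Y^*)$ are centered and orthogonal. Hence $EQ(Y^*)^2\le2/n$ and $Ef(Q(Y^*))\le\sqrt{3/n}$. By (2.1),

$$c_{rs}(k)+E|\hat\gamma_{rs}(k)|\le Ef(Q(Y))\le(\sqrt3+8p^2)n^{-1/2}.\qquad\square$$

**Theorem 5.1.** *Let A1, A3 and A4 hold. Then $\hat F_k(x,y)\to G_k(x,y)$ in $L^1$ for all fixed $k,x,y$, and $\hat\Gamma_n\to\Gamma$ in $L^1$. If $\Gamma$ is a.s. nonsingular, then $\hat\Gamma_n$ is invertible with probability tending to one, and*

$$\alpha_n^\top\hat\Gamma_n^{-1}\alpha_n\Rightarrow\chi_p^2.$$

*Proof.* Let $\tilde F_k(x,y)=(n-k)^{-1}\sum_iI(X_i\le x,X_{i+k}\le y)$ be the histogram estimator. Let $(\varepsilon,\varepsilon')$ have distribution function $U$ and be independent of the sample. The $i$th summand in (1.3) is the conditional probability, given the sample, of

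$$\{X_i+h_n\varepsilon\le x,\ X_{i+k}+h_n\varepsilon'\le y\}.$$

By A3, it follows that $E|\hat F_k(x,y)-\tilde F_k(x,y)|\le Ch_n$, uniformly in $k$.

Substitute $I(X_i\le x_r)=F(x_r)-Y_{ir}$ in $\tilde F_k$ and in $\mathbb F_n$. By Lemma 2.1(i), an average of $m$ of the variables $Y_{ir}$ has variance at most $1/m$. Thus, uniformly in $1\le k\le n/2$,

$$E\big|\hat F_k(x_r,x_s)-\mathbb F_n(x_r)\mathbb F_n(x_s)-\hat\gamma_{rs}(k)\big|\le C(h_n+n^{-1/2}).\tag{5.1}$$

For fixed $k$, the ergodic theorem gives

$$\hat\gamma_{rs}(k)\to\gamma_{rs}(k)=G_k(x_r,x_s)-F(x_r)F(x_s)\quad\text{in }L^1.$$

The points $x_r$ are arbitrary, so this proves the first assertion.

Now fix $L$. The errors (5.1), summed over $k\le L_n$, tend to zero by A4. The terms with $k\le L$ converge in $L^1$. For $L<k\le L_n$ we use Lemma 5.1, and for the tail of $\Gamma$ we use $E|\gamma_{rs}(k)|=|c_{rs}(k)|$. Together these give

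$$\limsup_nE|\hat\Gamma_n(x_r,x_s)-\Gamma(x_r,x_s)|\le2\sum_{|k|>L}|c_{rs}(k)|.$$

Letting $L\to\infty$ proves the second assertion. Theorem 2.1 now yields $(\alpha_n,\hat\Gamma_n)\Rightarrow(\Gamma^{1/2}B(1),\Gamma)$, and the continuous mapping theorem gives the last assertion. □

For the bandwidth $h_n=n^{-1/3}$ recommended by Kheyri et al. (2020), any $L_n\to\infty$ with $L_n=o(n^{1/3})$ is allowed.

**Remark 2.** In Example 4.1,

$$G_1(0,0)=\frac14-\frac1{2\pi}\arcsin\frac{\Theta}{1+\Theta^2}.$$

So $\hat F_1$ is inconsistent for $F_1$ when $\Theta$ is not constant. The exponential bound of Kheyri et al. (2020) does not apply here, because it assumes that each summand of (1.3) lies within $Ch_n^2$ of its mean. That assumption fails at every continuity point where $0<F_k<1$, since the variance of a summand tends to $F_k(1-F_k)$.

## 6. Conclusion

Stationarity, NSD and a finite variance suffice for the invariance principle. The limiting variance is measurable with respect to the invariant $\sigma$-field, and the classical statement for NA sequences extends to all ergodic NSD sequences. Under NOD the exponential inequality of Section 3 remains true for bounded variables, while the CLT can fail. Under A3 and A4, the kernel bivariate estimator recovers the random limiting covariance. When that covariance is nonsingular, studentized inference is valid without ergodicity.

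We have not proved a lower bound matching Theorem 3.2, or a rate of convergence in Theorem 2.1. Theorem 5.1 concerns finitely many points and does not assert convergence of the empirical process in the uniform norm.

## References

Azevedo, C., and P. E. Oliveira. 2000. Kernel-type estimation of bivariate distribution function for associated random variables. *New Trends in Probability and Statistics* 5:17–25.

Billingsley, P. 1999. *Convergence of probability measures*. 2nd ed. New York: Wiley.

Bradley, R. C., and A. R. Pruss. 2009. A strictly stationary, N-tuplewise independent counterexample to the central limit theorem. *Stochastic Processes and their Applications* 119:3300–18.

Christofides, T. C., and E. Vaggelatou. 2004. A connection between supermodular ordering and positive/negative association. *Journal of Multivariate Analysis* 88:138–51.

de la Peña, V. H., M. J. Klass, and T. L. Lai. 2007. Pseudo-maximization and self-normalized processes. *Probability Surveys* 4:172–92.

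Eagleson, G. K. 1975. Martingale convergence to mixtures of infinitely divisible laws. *Annals of Probability* 3:557–62.

Henriques, C., and P. E. Oliveira. 2003. Estimation of a two dimensional distribution function under association. *Journal of Statistical Planning and Inference* 113:137–50.

Hu, T. Z. 2000. Negatively superadditive dependence of random variables with applications. *Chinese Journal of Applied Probability and Statistics* 16:133–44.

Jabbari, H., and H. A. Azarnoosh. 2006. Almost sure convergence rates for the estimation of a covariance operator for negatively associated samples. *Journal of the Iranian Statistical Society* 5:53–67.

Kheyri, A., M. Amini, H. Jabbari, A. Bozorgnia, and A. Volodin. 2020. Exponential convergence rates for the kernel bivariate distribution function estimator under NSD assumption with application to hydrology data. *Communications in Statistics - Theory and Methods*. doi:10.1080/03610926.2020.1808900.

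McLeish, D. L. 1974. Dependent central limit theorems and invariance principles. *Annals of Probability* 2:620–8.

Newman, C. M. 1980. Normal fluctuations and the FKG inequalities. *Communications in Mathematical Physics* 74:119–28.

Newman, C. M. 1984. Asymptotic independence and limit theorems for positively and negatively dependent random variables. In *Inequalities in statistics and probability*, IMS Lecture Notes–Monograph Series 5, 127–40.

Newman's invariance principle for demimartingales. 2026. Preprint, arXiv:2612.19900.

Scott, A. D., and A. D. Sokal. 2005. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *Journal of Statistical Physics* 118:1151–261.

Shao, Q. M. 2000. A comparison theorem on moment inequalities between negatively associated and independent random variables. *Journal of Theoretical Probability* 13:343–56.

Shao, Q. M., and C. Su. 1999. The law of the iterated logarithm for negatively associated random variables. *Stochastic Processes and their Applications* 83:139–48.

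Su, C., L. Zhao, and Y. Wang. 1997. Moment inequalities and weak convergence for negatively associated sequences. *Science in China, Series A* 40:172–82.

Wang, X., X. Deng, L. Zheng, and S. Hu. 2014. Complete convergence for arrays of rowwise negatively superadditive-dependent random variables and its applications. *Statistics* 48:834–50.

Yu, Y., H. Hu, L. Liu, and S. Huang. 2017. M-test in linear models with negatively superadditive dependent errors. *Journal of Inequalities and Applications*. doi:10.1186/s13660-017-1509-6.
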